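# Structured Neural-PI Control for Passive Networked Systems: A Short Proof of the Stability and Steady-State Optimality Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Jiang, Zhang and Shi showed that proportional-integral (PI) controllers built from monotone neural networks regulate networks of strictly equilibrium-independent passive nodes. We derive their three closed-loop theorems from one energy inequality. The energy is specified by linear balance equations rather than by a closed-loop equilibrium, so the inequality that proves convergence also finds the equilibria. Without communication, the outputs converge to the setpoint if a feasible equilibrium exists and the storage functions are radially unbounded. With a continuous communication law on a connected graph, bijective steady-state maps and scaled strictly convex costs, every equilibrium allocates resources optimally. It is also unique and asymptotically stable once the conserved cycle sums of the edge states are fixed. The proof needs no strong convexity, no Lagrange multipliers and no Lipschitz condition on the controllers.

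## I. Introduction

We consider networks whose subsystems must settle at a common output, such as generators sharing a frequency or vehicles sharing a speed. Integral feedback removes the steady-state error, and an exchange of marginal costs divides the control effort economically. Cui, Jiang, Zhang and Shi [1] showed that both properties survive when the linear gains are replaced by monotone neural networks. Their main result has three parts: output agreement without communication, a unique and optimal equilibrium with communication, and asymptotic stability of that equilibrium [1, Theorems 1–3].

These guarantees rest on equilibrium-independent passivity (EIP) [2], [3]. Bürger, Zelazo and Allgöwer [4, Theorem 3.4] obtain output convergence by adding the storage functions of nodes and edges at a given steady state. Optimal allocation by linear averaging controllers is studied in [5], [6], and scaled nonquadratic costs appear in [7]. The closest precursor of [1] is the work of Jiang, Cui, Zhang and Cortés [8] on nonlinear averaging control of power systems. The sequel [9] treats multivariable tracking without the allocation problem.

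The usual order of proof, followed in [1], [6], [9], is to determine an equilibrium and then center a Lyapunov function there. In [1] this takes six lemmas, two Lyapunov computations and a separate analysis of the equilibrium equations. We therefore ask: *can one computation both locate the equilibrium and prove convergence, for both controllers?*

**Contributions.** We show that it can.

1. We prove one energy inequality for both controllers without assuming that the closed loop has an equilibrium (Lemma 1). Evaluated at a rest point, it yields the equilibrium conditions.
2. One limit argument (Lemma 2) then gives both convergence theorems. It also repairs the last step in the proof of [1, Theorem 3].
3. We make the statements precise. Theorems 2 and 3 of [1] need a sign correction and three tacit conditions: an equilibrium exists, the cycle sums of the edge states are fixed, and the communication law has some regularity, for which we take continuity. Appendix A shows that the statements fail if any of these is simply dropped.

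The ingredients are classical. The cancellation in Lemma 1 is the passivity argument of [4] and [1]. Shifting an energy by a linear term is standard [10], and Lemma 2 is the argument behind LaSalle's principle [11]. The sign relation (7) and the monotonicity argument for uniqueness are taken from [1]; see also [8]. Our contribution is the arrangement that makes the other steps unnecessary. No result of these papers is used without proof.

Sections II and III give the model and the objectives. Section IV proves the energy inequality and output agreement. Section V proves optimality and stability, and Section VI compares the proofs. The approximation theorem [1, Theorem 4] is independent of the closed-loop analysis and is not treated.

## II. Preliminaries and Background

### A. Notations and preliminaries

The all-ones vector is $\mathbf 1$. Scalar functions are stacked componentwise, so that $r(s)=(r_i(s_i))_i$. The incidence matrix $E$ of a connected graph satisfies $\ker E^\top=\operatorname{span}\{\mathbf 1\}$, and hence $\operatorname{range}E=\mathbf 1^\perp$.

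The vector fields in the main text are continuous. Solutions therefore exist locally, and those that stay bounded extend to $[0,\infty)$. They need not be unique, and our conclusions apply to all of them.

### B. Networked system model

The network is a connected graph with $n$ nodes, $m$ edges and incidence matrix $E$. Node $i$ has scalar state $x_i$, input $u_i$ and output $y_i$, and edge $l$ has scalar state $\eta_l$. With external control $w$, the dynamics are

$$
\dot x=f(x,u),\qquad y=h(x),\qquad \dot\eta=E^\top y,\qquad u=w-E\psi(\eta). \tag{1}
$$

Each $f_i$ and $h_i$ is continuously differentiable, and each $\psi_l:\mathbb R\to\mathbb R$ is continuous and strictly increasing. For a setpoint $\bar y\in\mathbb R$ we write $e=y-\bar y\mathbf 1$, so that $\dot\eta=E^\top e$. The controller has a state $s\in\mathbb R^n$, and the full state is $z=(x,\eta,s)$.

## III. Problem Formulation

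### A. Stability criteria

*Output agreement* means $y(t)\to\bar y\mathbf 1$. By (1), every solution remains in a closed affine set

$$
\{(x,\eta,s):\ \eta\in\eta_0+\operatorname{range}E^\top\},
$$

which we call a *slice*. Choosing a slice fixes the signed sums of $\eta$ around the cycles of the graph. On a tree the only slice is the whole space. The proof of [1, Theorem 2] works in the slice $\eta_0=0$.

An equilibrium is *locally asymptotically stable in its slice* if it is Lyapunov stable and attracts all solutions in that slice that start sufficiently close to it.

### B. Optimization criterion at the steady state

Given costs $C_i$, the resource allocation problem over constant controls $w$ and edge outputs $\mu$ is

$$
\min_{w,\mu}\ \sum_i C_i(w_i)\quad\text{s.t.}\quad f(x,w-E\mu)=0\ \text{ and }\ h(x)=\bar y\mathbf 1\ \text{ for some }x. \tag{2}
$$

### C. Passivity of the nodes

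Assumptions and theorems are numbered as in [1].

**Assumption 1 (Strict EIP).** Each node has a nonempty set $\mathcal U_i^*$ of equilibrium inputs. For every $u_i^*\in\mathcal U_i^*$ there is a unique rest state $x_i^*$ with $f_i(x_i^*,u_i^*)=0$. There are also $\rho_i>0$ and a continuously differentiable storage function $W_i(\cdot,x_i^*)$, zero at $x_i^*$ and positive elsewhere, such that

$$
\partial_{x_i}W_i(x_i,x_i^*)\,f_i(x_i,u_i)\le-\rho_i(y_i-y_i^*)^2+(y_i-y_i^*)(u_i-u_i^*) \tag{3}
$$

for all $x_i,u_i\in\mathbb R$, where $y_i^*=h_i(x_i^*)$.

The next assumption is needed only in Section V.

**Assumption 2 (Bijective steady-state maps).** Each $h_i$ is a bijection of $\mathbb R$, and the map $k_i:\mathcal U_i^*\to\mathbb R$ from equilibrium inputs to rest states is a continuous bijection.

Under Assumption 2 we put $x_i^*=h_i^{-1}(\bar y)$ and $u_i^*=k_i^{-1}(x_i^*)$. As in [1], the assumption is used in the form

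$$
h(x)=\bar y\mathbf 1\iff x=x^*,\qquad f(x^*,u)=0\iff u=u^*. \tag{4}
$$

This is immediate when $\mathcal U_i^*$ contains all equilibrium inputs, which [1] takes for granted. Appendix B shows that (4) holds even without that convention.

## IV. Output Agreement from One Energy Inequality

In this section we write both controllers in a common form, prove the two lemmas, and deduce output agreement.

### A. Generalized PI control

Let $r_i:\mathbb R\to\mathbb R$ be continuous and strictly increasing. Let $p_i$ be continuous with $\tau p_i(\tau)\ge0$ for all $\tau$, which forces $p_i(0)=0$. Every proportional and integral function allowed in [1] satisfies these conditions.

**Controller Design 1 (Without communication).**

$$
w=p(-e)+r(s),\qquad \dot s=-e. \tag{5}
$$

The second design uses the costs.

**Assumption 3 (Scaled costs).** Each $C_i$ is strictly convex and continuously differentiable, and $C_i'(\tau)=C_{\rm o}'(c_i\tau)$ for a common function $C_{\rm o}$ and constants $c_i>0$. We write $\hat c=\operatorname{diag}(c_i)$.

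**Controller Design 2 (With communication).** Let Assumption 3 hold, and let $\tilde E$ be the incidence matrix of a connected communication graph on the nodes. For each of its edges $l=(i,j)$, let $\phi_l$ be continuous with $\operatorname{sign}\phi_l(\tau)=\operatorname{sign}\tau$. Set

$$
w=p(-e)+r(s),\qquad \dot s=-e-\hat c\tilde Eq,\qquad q_l=\phi_l\big(C_i'(r_i(s_i))-C_j'(r_j(s_j))\big). \tag{6}
$$

Define $d=\tilde E^\top\hat c\,r(s)$, that is, $d_l=c_ir_i(s_i)-c_jr_j(s_j)$. Since $C_{\rm o}'$ is strictly increasing,

$$
\operatorname{sign}q_l=\operatorname{sign}d_l. \tag{7}
$$

We regard (5) as the case of (6) with $\hat c=I$ and no communication edges, so that $d$ and $q$ are empty.

### B. Convergence of the outputs

An equilibrium is *feasible* if its node inputs lie in the sets $\mathcal U_i^*$.

**Theorem 1 (Output agreement).** *Let Assumption 1 hold with radially unbounded storage functions. If system (1) with Controller Design 1 has a feasible equilibrium, then every solution is bounded and satisfies $y(t)\to\bar y\mathbf 1$.*

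The following construction serves both designs. Fix inputs $u_i^*\in\mathcal U_i^*$ whose rest states satisfy $h_i(x_i^*)=\bar y$. Take any solution $(w^*,\mu^*)$ of the linear equations

$$
w^*-E\mu^*=u^*,\qquad \tilde E^\top\hat c\,w^*=0, \tag{8}
$$

and define

$$
V(z)=\sum_iW_i(x_i,x_i^*)+\sum_i\int_0^{s_i}\big(r_i(\tau)-w_i^*\big)\,d\tau+\sum_l\int_0^{\eta_l}\big(\psi_l(\tau)-\mu_l^*\big)\,d\tau. \tag{9}
$$

We do not require $w^*$ and $\mu^*$ to be values of $r$ and $\psi$, nor $V$ to be bounded below. Thus $V$ is available before anything is known about the closed-loop equilibria. Define also

$$
D(z)=\sum_i\rho_ie_i^2+d^\top q.
$$

This function is continuous. By (7) it is nonnegative, and it vanishes exactly when $e=0$ and $d=q=0$.

**Lemma 1 (Energy inequality).** *Under Assumption 1 and (8), either design gives $\dot V\le-D$.*

*Proof.* Put $a=r(s)-w^*$ and $b=\psi(\eta)-\mu^*$. By (8), we have $u-u^*=p(-e)+a-Eb$ and $\tilde E^\top\hat c\,a=d$. Hence (3) gives

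$$
\begin{aligned}
\dot V+\sum_i\rho_ie_i^2&\le e^\top\big(p(-e)+a-Eb\big)+a^\top\big(-e-\hat c\tilde Eq\big)+b^\top E^\top e\\
&=e^\top p(-e)-d^\top q\ \le\ -d^\top q.\qquad\blacksquare
\end{aligned}
$$

**Lemma 2 (Limit points).** *In the setting of Lemma 1, every limit point as $t\to\infty$ of a bounded solution is the initial state of a solution on $[0,1]$ with $e\equiv0$ and $q\equiv0$.*

*Proof.* Along a bounded solution $V$ is bounded, so $\int_0^\infty D\,dt<\infty$ by Lemma 1. Suppose that $t_k\to\infty$ and $z(t_k)$ converges. Since $\dot z$ is bounded, the Arzelà–Ascoli theorem gives a subsequence along which $z(t_k+\cdot)$ converges uniformly on $[0,1]$ to some $\hat z$. Passing to the limit in the integral form of the dynamics shows that $\hat z$ is a solution. Moreover,

$$
\int_0^1D(\hat z(t))\,dt=\lim_k\int_{t_k}^{t_k+1}D(z(t))\,dt=0,
$$

so $D(\hat z)\equiv0$. ∎

*Proof of Theorem 1.* A feasible equilibrium $(x^*,\eta^*,s^*)$ has $e=0$ by (5), and $w^*=r(s^*)$, $\mu^*=\psi(\eta^*)$ solve (8). With this choice each integrand in (9) is increasing and changes sign, so each integral tends to $+\infty$ in both directions. Thus $V$ is radially unbounded, and Lemma 1 bounds every solution. By Lemma 2 all its limit points have $e=0$. Hence $e(t)\to0$. ∎

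## V. Distributed Optimal Resource Allocation

We now apply the same two lemmas to Controller Design 2.

### A. Uniqueness and optimality of the equilibrium

Divide the total required input among the nodes in proportion to $1/c_i$:

$$
w_i^*=\frac{\lambda}{c_i},\qquad \lambda=\frac{\mathbf 1^\top u^*}{\sum_jc_j^{-1}}. \tag{10}
$$

In the notation of [1], $\lambda=\nabla C_{\rm o}^{-1}(\gamma)$.

**Theorem 2 (Steady-state optimality).** *Let Assumptions 1–3 hold. A state is an equilibrium of system (1) with Controller Design 2 if and only if*

$$
x=x^*,\qquad r(s)=w^*,\qquad E\psi(\eta)=w^*-u^*. \tag{11}
$$

*Each slice contains at most one equilibrium. At an equilibrium, $y=\bar y\mathbf 1$ and $w=w^*$. All marginal costs $C_i'(w_i^*)$ equal $\gamma=C_{\rm o}'(\lambda)$, and $w^*$ is the unique optimal control in (2).*

*Proof.* The entries of $w^*-u^*$ sum to zero, so $w^*-u^*=E\mu^*$ for some $\mu^*$. Since $\hat c\,w^*=\lambda\mathbf 1$, this pair solves (8).

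At an equilibrium $\dot V=0$, so Lemma 1 gives $e=0$ and $d=0$. By (4), $x=x^*$ and $r(s)-E\psi(\eta)=u^*$. In particular $\mathbf 1^\top r(s)=\mathbf 1^\top u^*$. Since $d=0$ on a connected graph, the numbers $c_ir_i(s_i)$ coincide, and so they equal $\lambda$. This is (11). Conversely, (11) gives $e=0$, $q=0$, $w=w^*$ and $u=u^*$, so the state is an equilibrium.

Conditions (11) determine $x$ and $s$. If $\eta$ and $\eta'$ satisfy them in the same slice, then $\eta-\eta'\in\operatorname{range}E^\top$ is orthogonal to $\psi(\eta)-\psi(\eta')\in\ker E$. Strict monotonicity forces $\eta=\eta'$.

Finally, by (4) the constraint in (2) reads $w-E\mu=u^*$. So $w^*$ is feasible, and every feasible $w$ has the same sum as $w^*$. Assumption 3 gives $C_i'(w_i^*)=\gamma$. For feasible $w\ne w^*$, the tangent inequality for strictly convex functions yields

$$
\sum_i\big(C_i(w_i)-C_i(w_i^*)\big)>\gamma\sum_i(w_i-w_i^*)=0.\qquad\blacksquare
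$$

By (11), an equilibrium exists whenever all $r_i$ and $\psi_l$ map onto $\mathbb R$, as the monotone neural networks of [1] do.

### B. Asymptotic stability

**Theorem 3 (Stability).** *Under the assumptions of Theorem 2, every equilibrium $z^*=(x^*,\eta^*,s^*)$ is locally asymptotically stable in its slice.*

*Proof.* By (11), we may take $w^*=r(s^*)$ and $\mu^*=\psi(\eta^*)$ in (8). The integrands in (9) then change from negative to positive at $s_i^*$ and $\eta_l^*$, so $z^*$ is the strict global minimizer of $V$. Given a sphere centered at $z^*$, a solution starting close enough to $z^*$ has $V$ below the minimum of $V$ on that sphere. By Lemma 1 it never reaches the sphere. This proves stability and bounds all nearby solutions.

A solution with $e\equiv0$ and $q\equiv0$ is constant, since $x\equiv x^*$, $\dot\eta=0$ and $\dot s=0$. By Lemma 2, every limit point of a bounded solution is therefore an equilibrium. It lies in the slice of the solution, which contains at most one equilibrium. Hence every bounded solution in the slice of $z^*$ converges to $z^*$. ∎

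This completes the proof of the three guarantees.

**Remark 1 (The last step in [1]).** The proof of [1, Theorem 3] ends by asserting that $\dot V$ vanishes only at the equilibrium. In fact $\dot V=0$ at $(x^*,\eta,s^*)$ for every $\eta$. A limit argument is therefore needed, and Lemma 2 supplies it.

**Remark 2 (Global convergence).** Under the assumptions of Theorem 2, if one equilibrium exists, then every solution converges to an equilibrium in its own slice. By the proof above, it suffices to show that every solution is bounded.

Use the same $V$. Since $W_i\ge0$ and the integrals in (9) tend to $+\infty$ in both directions, Lemma 1 bounds $\eta$ and $s$. Then (3) gives $\dot W_i\le-\rho_ie_i^2+M|e_i|$ for some constant $M$. The right side is negative for $x_i$ outside a compact interval, because $h_i$ is a continuous bijection of $\mathbb R$.

Taking $u_i=u_i^*$ in (3) shows that $W_i$ has no critical point other than its minimum. Its derivative thus has the sign of $x_i-x_i^*$. So $|x_i-x_i^*|$ decreases outside that interval, and $x_i$ is bounded.

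## VI. Conclusion

The closed-loop guarantees of [1], in the precise form of Theorems 1–3, follow from one inequality and one limit argument. When $(w^*,\mu^*)$ comes from an equilibrium, $V$ is the Lyapunov function of [1] up to a constant. The main saving comes from observing that its decrease depends only on the linear equations (8).

| Step in [1] | Replacement |
|---|---|
| Quadratic bounds on Bregman distances (Lemmas 1 and 2) | An increasing integrand changes sign |
| Two derivative computations and a cross-term identity (Lemmas 3 and 6, Theorem 3) | One computation, Lemma 1 |
| Kernel of the communication term and solution of the equilibrium equations (Lemma 5, Theorem 2) | Relation (7) and $\dot V=0$ at rest |
| Lagrangian and Karush–Kuhn–Tucker conditions (Lemma 4) | A tangent inequality |
| Barbalat's lemma for one design, Lyapunov's theorem for the other | Lemma 2 for both |

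## References

[1] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control for networked systems: Stability and steady-state optimality guarantees," arXiv:2206.00261, 2022.

[2] G. H. Hines, M. Arcak, and A. K. Packard, "Equilibrium-independent passivity: A new definition and numerical certification," *Automatica*, vol. 47, 2011.

[3] M. Arcak, C. Meissen, and A. Packard, *Networks of Dissipative Systems*. Springer, 2016.

[4] M. Bürger, D. Zelazo, and F. Allgöwer, "Duality and network theory in passivity-based cooperative control," arXiv:1301.3676, 2013.

[5] C. Zhao, E. Mallada, and F. Dörfler, "Distributed frequency control for stability and economic dispatch in power networks," in *Proc. American Control Conference*, 2015, pp. 2359–2364.

[6] N. Monshizadeh and C. De Persis, "Output agreement in networks with unmatched disturbances and algebraic constraints," arXiv:1504.03609, 2015.

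[7] F. Dörfler and S. Grammatico, "Gather-and-broadcast frequency control in power systems," arXiv:1605.09560, 2016.

[8] Y. Jiang, W. Cui, B. Zhang, and J. Cortés, "Stable reinforcement learning for optimal frequency control: A distributed averaging-based integral approach," *IEEE Open Journal of Control Systems*, vol. 1, pp. 194–209, 2022.

[9] W. Cui, Y. Jiang, B. Zhang, and Y. Shi, "Structured neural-PI control with end-to-end stability and output tracking guarantees," arXiv:2305.17777, 2023.

[10] B. Jayawardhana, R. Ortega, E. García-Canseco, and F. Castaños, "Passivity of nonlinear incremental systems: Application to PI stabilization of nonlinear RLC circuits," *Systems & Control Letters*, vol. 56, pp. 618–622, 2007.

[11] J. P. LaSalle, "Stability theory for ordinary differential equations," *Journal of Differential Equations*, vol. 4, pp. 57–65, 1968.

## Appendix

The appendices justify our reading of the statements in [1].

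### A. Why the amendments are needed

Take $f_i=-x_i+u_i$, $h_i(x_i)=x_i$, $C_i(\tau)=\tau^2/2$ and $c_i=1$. Assumptions 1–3 hold, with $u^*=\bar y\mathbf 1$. Let $p_i$, $r_i$, $\psi_l$ and $\phi_l$ be the identity unless stated otherwise.

*Sign.* The state $x=s=\bar y\mathbf 1$, $\eta=0$ is an equilibrium, so $\lambda=\bar y$, as in (10). The formula printed in [1, Theorem 2] gives $-\bar y$.

*Existence.* If $r_i=\tanh$ and $\bar y=2$, then (11) requires $\tanh s_i=2$. There is no equilibrium.

*Slices.* On a triangle, adding any vector of $\ker E\neq\{0\}$ to $\eta^*$ produces another equilibrium. Uniqueness and local attractivity therefore fail in the full state space.

*Regularity of $\phi$.* The stated conditions in [1] are only that $\phi_l$ be odd and preserve sign. Take two nodes, one edge in each graph, and $\bar y=0$. Let $\phi$ be odd, with $\phi(\tau)=\tau-2^k$ for $2^k<\tau\le2^{k+1}$, $k\in\mathbb Z$. The origin is the only equilibrium. For every $\delta=2^k$, substitution shows that

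$$
x_1=-x_2=-\tfrac\delta2\exp(-t),\qquad s_1=-s_2=\tfrac\delta2\big(1+\exp(-t)\big),\qquad \eta=\delta\big(\tfrac12+\exp(-t)\big)
$$

is a solution for $t\ge0$. These solutions start arbitrarily near the origin and do not converge to it.

Continuity can nevertheless be relaxed. Suppose each sign-preserving $\phi_l$ is bounded on bounded sets and bounded away from zero on compact sets that omit $0$, as the sign function is. Theorem 2 is unchanged, and Theorem 3 holds for all locally absolutely continuous solutions on $[0,\infty)$.

Indeed, Lemma 1 holds almost everywhere. The uniform limit $\hat z$ in Lemma 2 has $e\equiv0$ and $d\equiv0$, since otherwise $\int_{t_k}^{t_k+1}D\,dt$ would not tend to zero. It also satisfies the equation for $x$, which does not involve $\phi$. As $x\equiv x^*$ along $\hat z$, we get $f=0$ at $\hat z(0)$, so this point is again an equilibrium.

### B. Uniqueness of the equilibrium input

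We show that Assumptions 1 and 2 make $f_i(x,\cdot)$ affine with nonzero slope for every $x$, which implies (4). Drop the index $i$ and put $\kappa=k^{-1}$. For $x'\ne x$, let $\Delta=h(x)-h(x')\ne0$ and $\alpha=\partial_xW(x,x')$. By (3),

$$
\alpha f(x,u)<\Delta\,\big(u-\kappa(x')\big)\qquad\text{for all }u\in\mathbb R.
$$

The choice $u=\kappa(x)$ shows that $\kappa$ is monotone, because $h$ is. The choice $u=\kappa(x')$ shows that $\alpha\ne0$. Thus $W(\cdot,x')$ has no critical point other than its minimum, and $\alpha$ has the sign of $x-x'$.

Divide by $\alpha$. Each $x'<x$ gives a line above the graph of $f(x,\cdot)$, and each $x'>x$ gives a line below it. The line has slope $\Delta/\alpha\neq0$ and vanishes at $\kappa(x')$. Upper and lower lines never meet, so they all have the same slope $\beta(x)\neq0$.

If $\kappa$ is continuous at $x$, letting $x'\to x$ from both sides gives $f(x,u)=\beta(x)(u-\kappa(x))$. Such points are dense and $f$ is continuous, so $f(x,\cdot)$ is affine for every $x$. Its graph does not meet the bounding lines, so its slope is $\beta(x)\ne0$. ∎
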